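\documentclass[11pt]{article}
\usepackage{parskip,palatino,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\huge The Sample Complexity of Estimating\\[1ex] SIR Epidemic Thresholds}

\vspace{3ex}
\textbf{ABSTRACT}
\end{center}
Contact networks can usually be surveyed only in part. It is therefore important to know how many people must be interviewed to find the infection rate at which a single case causes a large epidemic. Existing sampling methods either estimate a proxy for this threshold, the spectral radius, or assume that all infectious periods are equal. We study the threshold itself, for an arbitrary infectious period $\tau$ with finite mean and without any random graph model. On networks with $n$ nodes and spectral gap $\gamma$, under degree conditions that allow both power laws and dense graphs, we estimate the whole attack rate curve from $n^{1-c\sqrt\gamma}$ nodes. We also determine the sample complexity of the threshold, up to the constant in the exponent. It is governed by $\kappa=\E\tau/\operatorname{ess\,inf}\tau$. Locating the threshold within a factor $K>\kappa$ takes $\exp(\Theta(\gamma^{-1/2}))$ nodes, whatever the population size. Locating it within a factor $K<\kappa$ takes $n^{1-\Theta(\sqrt\gamma)}$ nodes. For the Markovian SIR model $\kappa=\infty$, so our estimator has the optimal form for every constant approximation factor.

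\section{Introduction}

A pathogen that enters a contact network may die out after a few cases, or it may reach a positive fraction of the population. The infection rate that separates these outcomes is the epidemic threshold. Since data on contacts are expensive, one would like to learn the threshold from a small part of the network.

\citet{DS20} posed this as a problem of statistical inference for the susceptible-infected-recovered (SIR) model. They took the threshold to be $1/\lambda(A)$, where $\lambda(A)$ is the spectral radius of the adjacency matrix. Under the Chung-Lu model they approximated $\lambda(A)$ by $T_1(A)=\sum_x d_x^2/\sum_x d_x$, and then approximated $T_1(A)$ by a random walk whose length depends on the spectral gap. They asked for a model-free estimator and for uncertainty quantification. Sampling methods for eigenvalues have since advanced considerably \citep{BDDMR24,SW25}.

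Outside a random graph model, however, $1/\lambda(A)$ is only a proxy. Outbreaks are small below it \citep{DGM08}, and it is the critical point of bond percolation on general graphs in a weaker sense \citep{CMW26}. It need not mark the onset of outbreaks of linear size. For instance, join a clique of size $n^{1/3}$ to a cubic expander by one edge. Then $1/\lambda(A)\to0$, yet outbreaks remain sublinear for every transmission probability below $1/2$.

A separate line of work treats the actual threshold when the infectious period is constant, in which case the epidemic reduces to bond percolation. On expanders the giant cluster is unique and its threshold is local \citep{ABS04,BNP11,AlBS23}. The result closest to ours is that of \citet{AlBS22}. They predict outbreaks from constantly many samples on locally convergent large-set expanders of bounded average degree. Random infectious periods, including the exponential periods of the usual Markov model, break the reduction to bond percolation \citep{KR07,HS26}. They have been handled by local sampling when a positive fraction of the population is infected initially \citep{ABHS24}, but such seeding hides the threshold. We are not aware of a published model-free sublinear estimator for a single initial case and random infectious periods.

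In this paper we give such an estimator, together with a confidence band. We prove that its sample size $n^{1-c\sqrt\gamma}$ is optimal up to the constant $c$. We also find the exact approximation factor at which the required sample size drops to a constant.

The remaining sections proceed as follows. Section 2 defines the problem and states the estimator and the main theorem. Section 3 bounds the approximation errors, and Section 4 proves the matching lower bounds. Section 5 discusses limitations and open questions.

\begin{table}[h]
\centering
\caption{Common Symbols}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline
$n,\ m$ & numbers of nodes and edges\\
$d_x,\ \bar d,\ d_{\min}$ & degree of $x$, average degree, minimum degree\\
$Q,\ \pi$ & transition matrix of simple random walk, and $\pi(x)=d_x/2m$\\
$\gamma$ & lower bound on the spectral gap $1-\lambda_2(Q)$\\ \hline
$\beta,\ \tau$ & infection rate and infectious period\\
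$p(\beta)$ & transmission probability $1-\E e^{-\beta\tau}$\\
$\chi(\beta)$ & expected fraction infected by one uniformly random case\\
$\kappa$ & $\E\tau/\tau_{\min}\in[1,\infty]$, where $\tau_{\min}=\operatorname{ess\,inf}\tau$\\ \hline
\end{tabular}
\end{table}

\section{Epidemic thresholds}

Let $G$ be a connected simple graph on $\{1,\dots,n\}$. The nodes have independent infectious periods $\tau_x$ distributed as $\tau$, where $\tau>0$ almost surely and $\E\tau<\infty$. Each edge gives two arcs, and each arc $(x,y)$ has an independent standard exponential clock $E_{xy}$. The arc is \emph{open} at rate $\beta$ if $E_{xy}\le\beta\tau_x$.

Write $u\to v$ if an open directed path leads from $u$ to $v$, and put
\[
\Out(u)=\{v:u\to v\},\qquad \In(v)=\{u:u\to v\}.
\]
The SIR epidemic started at $u$ eventually infects exactly $\Out(u)$ \citep{KR07}. The Markov model with recovery rate $\mu$ is the case $\tau\sim\mathrm{Exp}(\mu)$.

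Throughout, $U$ and $V$ are independent uniform nodes. The \emph{attack rate} is
\[
\chi(\beta)=\frac{\E|\Out(U)|}{n}=\Prob(U\to V).
\]
It is continuous in $\beta$ and increases from $1/n$ to $1$.

\subsection{Problem statement and heuristics}

Fix levels $0<a<b<1$ and a factor $K\ge1$. We call $\hat\beta$ a \emph{$K$-estimate of the threshold} if
\begin{equation}\label{eq:goal}
\chi(\hat\beta)\le b\qquad\text{and}\qquad\chi(K\hat\beta)\ge a .
\end{equation}
Thus $[\hat\beta,K\hat\beta]$ meets the window in which the attack rate climbs from $a$ to $b$. Small values of $a$ and $b$ target the onset of outbreaks of linear size.

An algorithm is told $n$ and the law of $\tau$. A \emph{query} names a node and returns its neighbors, as an interview would.

Our heuristic is that $u$ infects $v$ essentially when $u$ infects many people and $v$ can be infected by many people. The two properties can be checked separately, by exploring forward from $u$ and backward from $v$. The difficulty is to decide how large ``many'' must be. We will show that on an expander it can be polynomially smaller than $n$.

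\subsection{The class of networks}

For $D\ge1$, $\omega\in(0,1)$ and $\gamma\in(0,1]$, let $\mathcal G(D,\omega,\gamma)$ be the class of connected graphs such that
\begin{equation}\label{eq:class}
1-\lambda_2(Q)\ge\gamma,\qquad \bar d\le D\,d_{\min},\qquad
\|\pi\|_2^2=\sum_x\pi(x)^2=\frac{T_1(A)}{2m}\le n^{-\omega}.
\end{equation}
The second condition holds if the average degree is at most $D$, and also for regular graphs of any degree. The third holds if no node has more than a share $n^{-\omega}$ of all contacts. So the class allows power laws with any exponent above $2$.

In particular, consider a Chung-Lu graph whose minimum expected degree is much larger than $\log n$ and comparable to the average. It satisfies \eqref{eq:class} with high probability, the gap being $1-o(1)$ \citep{CR11}.

\subsection{Sampling based approximation}

Give the arc $(x,y)$ the weight $E_{xy}/\tau_x$, the rate at which it opens. Algorithm \ref{alg} generates periods and clocks only when it needs them.

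\begin{algorithm}[h]
\caption{TwoSidedEstimate}\label{alg}
\begin{algorithmic}[1]
\Procedure{Estimate}{$G,k,r,\alpha$}
\For{$j=1,\dots,r$}
\State Draw $U,V$. Use fresh periods and clocks, shared by the next two steps.
\State Starting from $S=\{U\}$, add the head of the lightest arc leaving $S$ until $|S|=k$.
\State Starting from $S=\{V\}$, add the tail of the lightest arc entering $S$ until $|S|=k$.
\State $B_j\gets$ the largest weight of an arc chosen in these two steps.
\EndFor
\State return $\hat\chi(\beta)=\frac1r\#\{j:B_j\le\beta\}$ and $\hat\beta=\min\{\beta:\hat\chi(\beta)\ge\alpha\}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The algorithm makes at most $2kr$ queries. If the forward exploration uses only weights at most $\beta$, then $|\Out(U)|\ge k$ at rate $\beta$. Otherwise it meets a set of fewer than $k$ nodes that no open arc leaves, and $|\Out(U)|<k$. The same holds backward. Hence the $B_j$ are independent with distribution function
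\[
\Theta_k(\beta)=\Prob\big(|\Out(U)|\ge k,\ |\In(V)|\ge k\big).
\]

Let $N^*(n)$ be the least number of queries with which some randomized algorithm returns a $K$-estimate, with probability at least $2/3$, on every graph in $\mathcal G(D,\omega,\gamma)$ with at most $n$ nodes.

\begin{theorem}\label{thm:main}
Fix the law of $\tau$ and the numbers $K,a,b,\omega$. For every sufficiently large $D$ there are $c,C,\gamma_0>0$ such that, for all $\gamma\le\gamma_0$ and all $n\ge n_0(\gamma)$,
\begin{align*}
\text{\rm(a)}\qquad n^{1-C\sqrt\gamma}&\le N^*(n)\le n^{1-c\sqrt\gamma} &&\text{if }K<\kappa,\\
\text{\rm(b)}\qquad\ \ e^{c/\sqrt\gamma}&\le N^*(n)\le e^{C/\sqrt\gamma} &&\text{if }K>\kappa.
\end{align*}
The upper bounds hold for all $D\ge1$ and $\gamma\in(0,1]$, and the one in {\rm(a)} holds for every $K\ge1$. The lower bounds are witnessed by graphs whose degrees are bounded independently of $n$ and $\gamma$.
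\end{theorem}

Exponential, gamma and log-normal periods all have $\kappa=\infty$. Constant periods have $\kappa=1$.

\section{Theoretical results on approximation errors}

We first show that large sets are joined by many short walks which seldom overlap. We then deduce the two upper bounds in Theorem \ref{thm:main}.

\subsection{Short walks between large sets}

For $M\ge1$, put
\begin{equation}\label{eq:ell}
\ell=\big\lceil\gamma^{-1/2}\log_2(4M)\big\rceil .
\end{equation}
Give each walk $P=(x_0,\dots,x_i)$ of length $1\le i\le\ell$ the mass
\[
\sigma(P)=\pi(x_0)Q(x_0,x_1)\cdots Q(x_{i-1},x_i).
\]
The total mass is $\ell$. The next lemma adapts the Chebyshev bound on the diameter \citep{CFM94}.

\begin{lemma}\label{lem:walks}
Suppose the gap is at least $\gamma$. If $S,S'$ are disjoint and $\pi(S),\pi(S')\ge1/M$, then the walks from $S$ to $S'$ have mass at least $7^{-\ell}/M$.
\end{lemma}

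\begin{proof}
Let $\mathsf T_\ell$ be the Chebyshev polynomial, and put $F(x)=\mathsf T_\ell\big(\frac{2x+\gamma}{2-\gamma}\big)$. Then $|F|\le1$ on $[-1,1-\gamma]$, and
\[
F(1)\ge\mathsf T_\ell(1+\gamma)\ge\tfrac12(1+\sqrt\gamma)^\ell\ge\tfrac12\,2^{\ell\sqrt\gamma}\ge2M.
\]
With $z=\sqrt{\pi(S)\pi(S')}\ge1/M$, the spectral theorem gives
\[
\langle1_S,F(Q)1_{S'}\rangle_\pi\ge2Mz^2-z\ge1/M.
\]
The absolute values of the coefficients of $\frac{2x+\gamma}{2-\gamma}$ sum to at most $3$. By the recurrence $\mathsf T_{j+1}(y)=2y\mathsf T_j(y)-\mathsf T_{j-1}(y)$, those of $F$ sum to at most $7^\ell$. Each $\langle1_S,Q^i1_{S'}\rangle_\pi$ is nonnegative, and the term $i=0$ vanishes. Therefore $\sum_{i=1}^\ell\langle1_S,Q^i1_{S'}\rangle_\pi\ge7^{-\ell}/M$.
\end{proof}

Let $\bar P$ be the loop erasure of $P$. It has the same endpoints as $P$, and at most one of its arcs leaves any node. We call the nodes that its arcs leave its \emph{tails}. Let $s(P,P')$ be the number of arcs common to $\bar P$ and $\bar P'$.

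\begin{lemma}\label{lem:overlap}
Let $q\in(0,1]$ and $\Gamma=1+1/(qd_{\min})$. Then
\begin{align}
\sum_{\bar P,\bar P'\text{ share a tail}}\sigma(P)\sigma(P')\,q^{-s(P,P')}&\le\ell^4\,\Gamma^\ell\,\|\pi\|_2^2,\label{eq:ov1}\\
\sum_{s(P,P')\ge1}\sigma(P)\sigma(P')\,q^{-s(P,P')}&\le\frac{\ell^4\,\Gamma^\ell}{2mq}.\label{eq:ov2}
\end{align}
\end{lemma}

\begin{proof}
Fix $P$, and let $W$ be the set of tails of $\bar P$. Let $P'$ be a stationary random walk of a given length. Then $s(P,P')$ is at most the number $Y$ of its steps along arcs of $\bar P$. Given the past, each step is of this kind with probability at most $1/d_{\min}$. So each step multiplies the conditional expectation of $q^{-Y}$ by at most $\Gamma$.

The walk takes a step from a node of $W$ with probability at most $\ell\pi(W)$, and nothing is added to $Y$ before it first reaches $W$. Apply the Markov property at that time and sum over the $\ell$ lengths. The sum over $P'$ in \eqref{eq:ov1} is then at most $\ell^2\pi(W)\Gamma^\ell$. By stationarity $\sum_P\sigma(P)\pi(W)\le\ell^2\|\pi\|_2^2$, which proves \eqref{eq:ov1}.

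Each step of $P'$ uses a given arc with probability $1/2m$. So $Y\ge1$ with probability at most $\ell^2/2m$. The first such step contributes a factor $1/q$, and the later steps contribute at most $\Gamma^\ell$ in expectation. Summing over the $\ell$ lengths and the total mass $\ell$ of $P$ gives \eqref{eq:ov2}.
\end{proof}

\subsection{Convergence of $\hat\chi$}

The key step is that a large forward set and a large backward set almost always meet. \citet{ABS04} proved uniqueness of the giant cluster by counting pivotal edges. We count pivotal paths instead, through a covariance. This copes with dependent arcs, with unbounded degrees, and with sets of polynomially small measure.

Let $t$ be a median of $\tau$, so that $t>0$ and $\Prob(\tau\ge t)\ge1/2$.

\begin{lemma}\label{lem:meet}
Suppose the gap is at least $\gamma$. Let $\beta>0$, $q=1-e^{-\beta t}$ and $\Gamma=1+1/(qd_{\min})$, and let $\ell$ be as in \eqref{eq:ell}. For all nodes $u,v$,
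\[
\Prob\Big(u\not\to v,\ \ \pi(\Out(u))\ge\tfrac1M,\ \ \pi(\In(v))\ge\tfrac1M\Big)\le\big(40\sqrt\Gamma\,\big)^\ell\,\|\pi\|_2 .
\]
\end{lemma}

\begin{proof}
Call this event $\mathcal B$, and let $f=1\{u\to v\}$. Mark a node $x$ if $\tau_x\ge t$, and mark an arc $(x,y)$ if $E_{xy}\le\beta t$. The marks are independent. Let $Y_P$ indicate that all tails and arcs of $\bar P$ are marked, and put
\[
Z=\sum_P\sigma(P)\,\frac{Y_P}{\E Y_P}.
\]

Let $f^P\ge f$ be the indicator of $u\to v$ after the arcs of $\bar P$ are forced open. If $Y_P=1$, these arcs are already open, so $fY_P=f^PY_P$. Both $f^P$ and $Y_P$ are increasing in the independent variables $\tau_x$ and $-E_{xy}$. By the inequality of \citet{H60}, increasing functions of independent variables are nonnegatively correlated. Hence $\E[fY_P]\ge\E f^P\,\E Y_P$, and
\[
\mathrm{Cov}(f,Z)\ge\E\sum_P\sigma(P)(f^P-f).
\]
On $\mathcal B$ the sets $\Out(u)$ and $\In(v)$ are disjoint, and $f^P-f=1$ for every walk $P$ from the first to the second. Lemma \ref{lem:walks} now gives
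\[
\mathrm{Cov}(f,Z)\ge\Prob(\mathcal B)\,7^{-\ell}/M .
\]

On the other hand, $Y_P$ and $Y_{P'}$ are independent unless $\bar P$ and $\bar P'$ share a tail. In all cases
\[
\frac{\E[Y_PY_{P'}]}{\E Y_P\,\E Y_{P'}}\le2^\ell q^{-s(P,P')}.
\]
By \eqref{eq:ov1}, $\mathrm{Var}\,Z\le\ell^4(2\Gamma)^\ell\|\pi\|_2^2$. Since $\mathrm{Var}\,f\le1/4$, the Cauchy--Schwarz inequality yields
\[
\Prob(\mathcal B)\le\tfrac12M\ell^2\,\big(7\sqrt{2\Gamma}\,\big)^\ell\,\|\pi\|_2 .
\]
Finally, $M\le2^\ell/4$, $\ell^2\le2^{\ell+1}$ and $28\sqrt2<40$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$, and put
\[
\nu=\max\Big(1,\frac{\E\tau}{t}\Big),\qquad \Lambda=40\sqrt{1+\frac{\nu D}{\delta}},\qquad
\eta=\frac{\omega\sqrt\gamma}{4\log_2\Lambda},\qquad k=\lceil n^{1-\eta}\rceil .
\]
For all large $n$, every $n$-node graph in $\mathcal G(D,\omega,\gamma)$ and every $\beta$, the events
\[
\{U\to V\}\qquad\text{and}\qquad\{|\Out(U)|\ge k,\ |\In(V)|\ge k\}
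\]
have a symmetric difference of probability at most $2\delta$. Moreover, with probability at least $1-2e^{-2r\delta^2}$, Algorithm \ref{alg} satisfies
\[
\sup_\beta|\hat\chi(\beta)-\chi(\beta)|\le3\delta .
\]
\end{theorem}

\begin{proof}
Given $U$ and $\Out(U)$, the node $V$ is still uniform. So $\Prob(U\to V,\ |\Out(U)|<k)\le k/n$, and likewise for $\In(V)$. The first event therefore occurs without the second with probability at most $2k/n\le\delta$. In particular, on every graph and for every $k$,
\begin{equation}\label{eq:onesided}
\chi(\beta)\le\Theta_k(\beta)+2k/n .
\end{equation}

It remains to bound by $\delta$ the probability that the second event occurs without the first. If $p(\beta)\bar d<\delta$, then
\[
\Theta_k(\beta)\le\Prob(|\In(V)|\ge2)\le p(\beta)\bar d<\delta.
\]
Otherwise, Jensen's inequality and concavity give $p(\beta)\le1-e^{-\beta\E\tau}\le\nu q$. Hence $qd_{\min}\ge\delta/(\nu D)$ and $40\sqrt\Gamma\le\Lambda$. Every set of at least $k$ nodes has $\pi$-measure at least $kd_{\min}/(n\bar d)\ge1/M$, where $M=Dn^\eta$. For this $M$,
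\[
\ell\le1+\gamma^{-1/2}\big(\log_2(4D)+\eta\log_2n\big),
\]
so $\Lambda^\ell=O(n^{\omega/4})$ uniformly in the graph and in $\beta$. Lemma \ref{lem:meet} bounds the probability in question by $O(n^{-\omega/4})$, which is at most $\delta$ for large $n$.

Thus $|\Theta_k-\chi|\le2\delta$ everywhere. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{M90} states that an empirical distribution function of $r$ samples has uniform error above $\delta$ with probability at most $2e^{-2r\delta^2}$. Applying it to $\hat\chi$ and $\Theta_k$ completes the proof.
\end{proof}

Take $\delta=(b-a)/6$, $\alpha=(a+b)/2$ and $r=\lceil\delta^{-2}\rceil$. Since $\chi$ is continuous, $a\le\chi(\hat\beta)\le b$ with probability at least $2/3$. This uses $O(n^{1-\eta})$ queries. Graphs too small for Theorem \ref{thm:upper} can be read in full. This proves the upper bound in Theorem \ref{thm:main}(a). Theorem \ref{thm:upper} also shows that $\hat\chi\pm3\delta$ is a simultaneous confidence band for the attack rate.

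\subsection{Constant sample size when $K>\kappa$}

Let $\psi(\beta)$ be the attack rate when $\tau\equiv1$, so that the arcs are open independently. A forward exploration from any set examines each edge in at most one direction. So the set it reaches has the same law as in undirected bond percolation with probability $1-e^{-\beta}$. The following comparison is due to \citet{K82}.

\begin{lemma}\label{lem:compare}
On every graph, $\psi(\beta\tau_{\min})\le\chi(\beta)\le\psi(\beta\,\E\tau)$.
\end{lemma}

\begin{proof}
The first inequality follows from $\tau\ge\tau_{\min}$. For the second, replace $\tau_x$ by $\E\tau$ one node at a time. Condition on the states of all arcs that do not leave $x$. Then either the event $u\to v$ is decided, or it says that some arc from $x$ into a certain set $S$ of its neighbors is open. This has probability $1-\E e^{-\beta|S|\tau}\le1-e^{-\beta|S|\E\tau}$.
\end{proof}

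Run Algorithm \ref{alg} with $\tau\equiv1$ and one clock per \emph{edge}. The distribution function of $B_j$ is now $\Theta^\circ_k(\beta)$, the probability that $U$ and $V$ both lie in percolation clusters of size at least $k$. The next proof is a quantitative form of the sprinkling argument of \citet{ABS04}.

\begin{lemma}\label{lem:sprinkle}
Fix $D$, $\epsilon\in(0,1]$ and $\delta\in(0,1/8]$. There is $k=e^{O(1/\sqrt\gamma)}$ such that, on every graph in $\mathcal G(D,\omega,\gamma)$ with $n\ge4k/\delta$ and for every $\beta$,
\[
\psi(\beta)-\delta\le\Theta^\circ_k(\beta)\le\psi((1+\epsilon)\beta)+3\delta .
\]
\end{lemma}

\begin{proof}
Take $M=D/\delta$, let $\ell$ be as in \eqref{eq:ell}, and put
\[
k=\Big\lceil M^2\,49^\ell\,\ell^4\,\Big(1+\frac{D}{\epsilon\delta}\Big)^\ell\Big/(\epsilon\delta)\Big\rceil .
\]
The first inequality follows as in \eqref{eq:onesided}. For the second we may assume $(1-e^{-\beta})\bar d\ge\delta$, since otherwise $\Theta^\circ_k(\beta)\le\delta$.

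Percolation at rate $(1+\epsilon)\beta$ is the union of a first round at rate $\beta$ and an independent second round with edge probability $q=1-e^{-\epsilon\beta}$. By concavity $q\bar d\ge\epsilon\delta$. Therefore $\Gamma=1+1/(qd_{\min})\le1+D/(\epsilon\delta)$ and $2mq\ge\epsilon\delta n$.

We use the inequality of \citet{J90}. Suppose each $Y_i$ indicates that a given set of independent bits are all $1$, and let $Z=\sum_iw_iY_i$ with $w_i\ge0$. Then
\[
\Prob(Z=0)\le\exp\Big(-(\E Z)^2\Big/\sum_{i\sim j}w_iw_j\E[Y_iY_j]\Big),
\]
where the sum is over ordered pairs, including $i=j$, whose sets intersect. The weighted form follows from the usual one by repeating events and taking a limit.

Let $S,S'$ be disjoint sets of at least $\delta n$ nodes each, so that both have $\pi$-measure at least $1/M$. To find the probability that the second round joins them, we may open arcs independently instead of edges. For each walk $P$ from $S$ to $S'$, let $Y_P$ indicate that $\bar P$ is open, and take $w_P=\sigma(P)/\E Y_P$. By Lemma \ref{lem:walks} and \eqref{eq:ov2}, the sets fail to be joined with probability at most
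\[
\exp\Big(-\frac{2mq}{M^2\,49^\ell\,\ell^4\,\Gamma^\ell}\Big)\le e^{-n/k}.
\]

Condition on the first round, and let $W$ be the union of its clusters of size at least $k$. There are at most $2^{n/k}$ ways to split these clusters into two groups. So, except with probability $(2/e)^{n/k}\le\delta$, the second round joins the two sides of every split with at least $\delta n$ nodes on each side.

On this event, consider the intersections of $W$ with the final clusters. If one of them has at least $\delta n$ nodes, it misses fewer than $\delta n$ nodes of $W$. If none does, then $|W|<3\delta n$, because otherwise grouping them greedily would give an unjoined split. In both cases at most $2\delta n^2$ ordered pairs in $W^2$ are disconnected. This proves the second inequality.
\end{proof}

Suppose $K>\kappa$. Take $\epsilon=\min(1,K/\kappa-1)$ and $\delta=(b-a)/8$, with $\alpha$ and $r$ defined as before. With probability at least $2/3$, the output $\tilde\beta$ of the modified algorithm has $|\Theta^\circ_k(\tilde\beta)-\alpha|\le\delta$. Put $\hat\beta=\tilde\beta/\E\tau$. By Lemmas \ref{lem:compare} and \ref{lem:sprinkle},
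\[
\chi(\hat\beta)\le\psi(\tilde\beta)\le\alpha+2\delta\le b,\qquad
\chi(K\hat\beta)\ge\psi(K\tilde\beta/\kappa)\ge\alpha-4\delta=a .
\]
Graphs with $n<4k/\delta$ can be read in full. This proves the upper bound in Theorem \ref{thm:main}(b).

\section{Lower bounds on the sample size}

Both lower bounds hide a few edges that change the attack rate drastically. We use the following standard argument.

\begin{lemma}\label{lem:two}
Let $G$ be a fixed graph and $G'$ a random graph on the same nodes, both in the class. Suppose that
\[
\chi_G(K\beta_1)<a,\qquad\E[1-\chi_{G'}(\beta_1)]\le(1-b)/20,
\]
and that each node has different neighbors in $G$ and $G'$ with probability at most $\theta$. Then a $K$-estimate requires at least $0.3/\theta$ queries.
\end{lemma}

\begin{proof}
On $G$, a correct output exceeds $\beta_1$. By Markov's inequality, $\chi_{G'}(\beta_1)>b$ with probability at least $19/20$, and then a correct output is below $\beta_1$. So the probabilities of $\{\hat\beta>\beta_1\}$ in the two runs differ by at least $\frac23-(1-\frac23\cdot\frac{19}{20})=0.3$. With shared random bits, the runs agree unless the run on $G$ queries a changed node. Each query does so with probability at most $\theta$.
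\end{proof}

\subsection{A one-way valve}

When $K<\kappa$, an undirected graph can transmit reliably in one direction at rate $\beta_1$, while it blocks the opposite direction even at rate $K\beta_1$. We obtain this by amplifying a small asymmetry through series composition, in the spirit of \citet{MS56}.

\begin{lemma}\label{lem:valve}
Let $1\le K<\kappa$. There is $\beta_1>0$ such that for every $\zeta\in(0,1)$ there is a connected graph $H$, with nonadjacent nodes $x_{\rm in}$ and $x_{\rm out}$, that satisfies the following.
\begin{itemize}
\item[\rm(V1)] At rate $\beta_1$, every node $w$ has $\Prob(x_{\rm in}\to w)\ge1-\zeta$ and $\Prob(w\to x_{\rm out})\ge1-\zeta$.
\item[\rm(V2)] At rate $\beta_2=K\beta_1$, we have $\Prob(x_{\rm out}\to x_{\rm in})\le\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $t'>\tau_{\min}$ with $Kt'<\E\tau$. Since $p(\beta)/\beta\to\E\tau$ as $\beta\to0$, we can choose $\beta_1$ with $p(\beta_1)>\beta_2t'$. Put
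\[
\phi=1-p(\beta_1)<e^{-\beta_2t'},\qquad\rho_j=\E e^{-\beta_2j\tau}\ge\Prob(\tau\le t')\,e^{-\beta_2t'j}.
\]
Then $\phi^j/\rho_j\to0$ as $j\to\infty$.

A \emph{cell} has four layers: an entrance, a set $X$, a set $Y$ of size $j$, and an exit. Consecutive layers are completely joined. Let $H$ be a chain of $J=\lceil\log(1/\zeta)/\rho_j\rceil$ cells, in which the exit of each cell is the entrance of the next.

A backward crossing of $H$ requires the exit of every cell to have an open arc into the set $Y$ of that cell. These events are independent, and at rate $\beta_2$ each fails with probability $\rho_j$. So (V2) follows from $(1-\rho_j)^J\le\zeta$.

At rate $\beta_1$, say that a cell \emph{works} if both of the following hold.
\begin{itemize}
\item Some arc from $Y$ to the exit is open.
\item The entrance and each node of $Y$ have an open arc to some node of $X$ whose arcs into $Y$ are all open.
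\end{itemize}
The first condition fails with probability $\phi^j$. For the second, fix one of the $j+1$ nodes and condition on its period. The nodes of $X$ then serve it independently, each with the same positive probability. By dominated convergence, we can take $|X|$ so large that the second condition also fails with probability at most $\phi^j$.

All cells work except with probability $2J\phi^j\le2(1+\log(1/\zeta))\phi^j/\rho_j$. In that case every node outside the layers $X$ is reached from $x_{\rm in}$ and reaches $x_{\rm out}$. A node of $X$ has no open arc from $Y$ with probability $\phi^j$, and no open arc to $Y$ with probability $\E e^{-\beta_1j\tau}$. All three error terms tend to $0$ as $j\to\infty$, which gives (V1).
\end{proof}

\subsection{The funnel network}

Fix $d=400$. \citet{MSS18} proved that for every $w$ there is a $d$-regular bipartite multigraph with $w$ nodes on each side whose nontrivial eigenvalues are at most $2\sqrt{d-1}$ in absolute value. Its normalized biadjacency operator $\mathsf M$ therefore has norm at most $1/10$ on functions of mean zero.

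Let $S$ be a set of density $s$ on one side, and let $s'$ be the density of its neighborhood. With uniform averages, Cauchy--Schwarz gives $s^2\le s'\|\mathsf M1_S\|^2\le s'(s^2+s/100)$. This is the bound of \citet{T84}, and it implies
\begin{equation}\label{eq:tanner}
s'\ge\min(10s,\,0.9).
\end{equation}

Fix an integer $L\ge2$, and let $h$ be large. The \emph{skeleton} is a directed multigraph with levels $V_{-h},\dots,V_h$ of sizes
\[
w_i=2^{\,h-\lfloor|i|/L\rfloor}.
\]
Between $V_i$ and $V_{i+1}$, place the above multigraph with $\max(w_i,w_{i+1})$ nodes on each side, and direct its edges toward $V_{i+1}$. If one of the two levels is half as large, identify the nodes on that side in pairs. In-degrees and out-degrees are then at most $2d$, and \eqref{eq:tanner} still holds in both directions.

Let $H$ be a connected graph with $g$ nodes and nonadjacent terminals that satisfies (V1). Replace each skeleton arc $(x,y)$ by its own copy of $H$, with $x_{\rm in}=x$ and $x_{\rm out}=y$. This gives a simple undirected graph $G_\emptyset$. Index both $V_h$ and $V_{-h}$ by $\{1,\dots,w_h\}$. For a set $I$ of indices, form $G_I$ by adding, for each index in $I$, an edge between the two nodes with that index. We call these edges \emph{links}.

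Every $G_I$ has maximum degree at most $4dg+1$. Give the interior nodes of a valve the level of its entrance. For fixed $L$ and $g$, the number of nodes is $\Theta(2^h)$, and
\begin{equation}\label{eq:tight}
\text{the fraction of nodes with level outside }[-i_0,i_0]\text{ is }O(2^{-i_0/L}),\text{ uniformly in }h.
\end{equation}

\begin{lemma}\label{lem:gap}
Every $G_I$ has spectral gap at least $c_1/L^2$, where $c_1>0$ depends only on $g$.
\end{lemma}

\begin{proof}
For a function $f$ on the nodes, let $\cE=\sum_{xy}(f(x)-f(y))^2$, summed over the edges of $G_I$. Let $\cE_{\rm sk}$ be the same sum over the arcs of the skeleton. Let $\bar f_i$ and $v_i$ be the mean and variance of $f$ on $V_i$. By the norm bound on $\mathsf M$, the arcs between $V_i$ and $V_{i+1}$ contribute to $\cE_{\rm sk}$ at least
\[
d\max(w_i,w_{i+1})\big[(\bar f_{i+1}-\bar f_i)^2+0.9(v_i+v_{i+1})\big].
\]
In particular $\sum_iw_iv_i\le\cE_{\rm sk}$.

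Put $\varrho=2^{-1/L}$, so that $2^h\varrho^{|i|}\le w_i\le2^{h+1}\varrho^{|i|}$ and $1-\sqrt\varrho\ge1/(4L)$. For $i>0$,
\[
\varrho^{i/2}|\bar f_i-\bar f_0|\le\sum_{0\le j<i}\varrho^{(i-j)/2}\cdot\varrho^{j/2}|\bar f_{j+1}-\bar f_j|,
\]
and symmetrically for $i<0$. Young's convolution inequality gives $\sum_iw_i(\bar f_i-\bar f_0)^2\le32L^2\cE_{\rm sk}$. So the sum of $(f-\bar f_0)^2$ over skeleton nodes is at most $33L^2\cE_{\rm sk}$.

If $w$ lies in a valve with entrance $x$, then $(f(w)-f(x))^2$ is at most $g$ times the part of $\cE$ in that valve. Hence $\cE_{\rm sk}\le g\cE$, and
\[
\sum_{w}(f(w)-\bar f_0)^2\le(1+4dg)\cdot33L^2g\,\cE+2g^2\cE .
\]
The gap is the minimum over nonconstant $f$ of $\cE/\min_{c}\sum_wd_w(f(w)-c)^2$. The degree bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:super}
Let $\zeta\le1/8000$ and fix $R>0$. Put each index in $I$ independently with probability $R/w_h$. Then, as $h\to\infty$,
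\[
\E[1-\chi_{G_I}(\beta_1)]\le50000\,\zeta+e^{-0.44Rp(\beta_1)}+o(1).
\]
\end{lemma}

\begin{proof}
Call a skeleton node \emph{good} if every valve with that entrance contains an open path from entrance to exit. Such a path does not use the period of the exit. So different nodes are good independently, and each is bad with probability at most $\xi=2d\zeta\le1/10$. By Chebyshev's inequality, more than a fifth of any $z$ given nodes are bad with probability at most $100\xi/z$.

Take $x\in V_i$ with $|i|\le h/2$, and suppose $x$ is good. Let $S_0=\{x\}$, and let $S_{j+1}$ be the set of good out-neighbors of $S_j$ in the skeleton. Then $S_j\subseteq\Out(x)$, and goodness on each new level is independent of the past.

As long as no step loses more than a fifth of the out-neighbors, \eqref{eq:tanner} shows that $S_j$ has density at least $\min(8^j/w_i,\,0.72)$. Level sizes at most halve in one step, so $S_j$ then has at least $\min(5\cdot4^j,\,0.9w_h)$ out-neighbors. Since $w_h\ge2^{h/2}$, the total probability of failure is at most
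\[
\xi+100\xi\Big(\sum_{j\ge0}\frac1{5\cdot4^j}+\frac{2h}{0.9w_h}\Big)\le30\xi
\]
for large $h$. There are at least $h/2$ steps, and $8^{h/2}\ge w_i$. So, barring failure, the process covers a fraction $0.72$ of $V_h$.

Apply the same argument to good in-neighbors, starting from a skeleton node $y$ with level in $[-h/2,h/2]$. Except with probability $30\xi$, it finds a fraction $0.72$ of $V_{-h}$ inside $\In(y)$.

If both processes succeed, at least $0.44w_h$ indices are covered at both ends. The processes do not depend on $I$, on the clocks of links, or on the periods in $V_h$. So each of these indices independently carries an open arc from $V_h$ to $V_{-h}$ with probability $Rp(\beta_1)/w_h$. Hence
\[
\Prob(x\not\to y)\le60\xi+e^{-0.44Rp(\beta_1)}.
\]
Finally, take $x$ to be the exit of the valve containing $U$ and $y$ the entrance of the valve containing $V$, or the nodes themselves if they lie in the skeleton. By (V1) this adds at most $2\zeta$ to the error. By \eqref{eq:tight}, $x$ and $y$ have admissible levels with probability $1-o(1)$.
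\end{proof}

\begin{lemma}\label{lem:sub}
If $H$ also satisfies {\rm(V2)} and $\zeta\le(8d)^{-2}$, then $\chi_{G_\emptyset}(\beta_2)\to0$ as $h\to\infty$.
\end{lemma}

\begin{proof}
An open simple path between skeleton nodes crosses the valves along a self-avoiding path of the undirected skeleton. These crossings use disjoint sets of periods and clocks, so they are independent. Each backward crossing has probability at most $\zeta$.

Fix $i_0$. At most $(4d)^j$ skeleton paths of length $j$ start at a given node. If both ends have levels in $[-i_0-1,i_0+1]$, then at least $j/2-i_0-1$ steps go backward. So a skeleton node in this range of levels reaches, in expectation, at most
\[
\sum_{j\ge0}(4d)^j\zeta^{j/2-i_0-1}\le2\zeta^{-i_0-1}
\]
skeleton nodes in the same range. A valve can be entered or left only through its terminals. Hence any node with level in $[-i_0,i_0]$ reaches an expected number of such nodes that is bounded independently of $h$. By \eqref{eq:tight}, $\limsup_h\chi_{G_\emptyset}(\beta_2)=O(2^{-i_0/L})$. Now let $i_0\to\infty$.
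\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of the lower bound in {\rm(a)}]
Take $\beta_1$ from Lemma \ref{lem:valve}. Choose $\zeta\le(8d)^{-2}$ and $R$ so that, for large $h$, the bound in Lemma \ref{lem:super} is below $(1-b)/20$. This fixes $H$, $g$ and $c_1$, independently of $\gamma$.

For $\gamma\le c_1/4$, let $L=\lfloor\sqrt{c_1/\gamma}\rfloor\ge2$. If $D\ge4dg+1$ and $h$ is large, then every $G_I$ lies in $\mathcal G(D,\omega,\gamma)$, by Lemma \ref{lem:gap} and the degree bound. By Lemmas \ref{lem:super} and \ref{lem:sub}, Lemma \ref{lem:two} applies to $G_\emptyset$ and $G_I$ with $\theta=R/w_h$.

Choose the largest $h$ for which these graphs have at most $n$ nodes. Then $2^h=\Omega(n)$ and $w_h\ge2^{h(1-1/L)}$. For large $n$ we conclude that
\[
N^*(n)\ge0.3\,w_h/R\ge n^{1-2/L}\ge n^{1-4\sqrt{\gamma/c_1}}.\qedhere
\]
\end{proof}

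\begin{proof}[Proof of the lower bound in {\rm(b)}]
Let $\delta=\min(a/4,(1-b)/100)$. A path with two edges satisfies (V1) for any $\zeta$ once $\beta_1$ is large. Lemmas \ref{lem:gap} and \ref{lem:super} do not use (V2), so we may apply them to this path with $L=2$. We obtain a rate $\beta_1$ with $p(\beta_1)\ge1-\delta$, and graphs $G^*$ with bounded degrees, constant gap and $\chi_{G^*}(\beta_1)\ge1-\delta$. Their sizes $n'$ tend to infinity with bounded consecutive ratios. Below, implied constants do not depend on $n'$.

Take $J=\lceil1/\delta\rceil$ copies of $G^*$, and write $x_i$ for the node $x$ in copy $i$. Choose $L'=\Theta(\log n')$ so that $n'p(K\beta_1)^{L'}\to0$. Fix a set $X$ of $\lfloor\delta n'/(JL')\rfloor$ nodes of $G^*$. Form $G$ by joining $x_i$ to $x_j$ with a new path of length $L'$, for all $x\in X$ and $i<j$. Form $G'$ from $G$ by choosing a uniform node $y$ of $G^*$ and making $y_1,\dots,y_J$ a clique.

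The new paths contain at most a fraction $\delta$ of the nodes. At rate $K\beta_1$, with probability $1-o(1)$ none of them is crossed. So $\chi_G(K\beta_1)\le1/J+2\delta+o(1)<a$. In $G'$ at rate $\beta_1$, we route from $U$ to its copy of $y$, across the clique, and on to $V$. This gives $\E[1-\chi_{G'}(\beta_1)]\le5\delta\le(1-b)/20$.

It remains to bound the gaps. Let $\cE$ be the Dirichlet sum of $f$ on $G$, and let $\bar f_i$ be the mean of $f$ on copy $i$. The sum of $(f-\bar f_i)^2$ over copy $i$ is $O(\cE)$. Compare $\bar f_i$ with $\bar f_1$ through $x_i$, the new path and $x_1$, and sum over $x\in X$. This gives
\[
|X|(\bar f_i-\bar f_1)^2=O(L'\cE),\qquad\text{and so}\qquad n'(\bar f_i-\bar f_1)^2=O(L'^2\cE).
\]
The interior of a new path starting at $x_i$ contributes to $\sum(f-\bar f_1)^2$ at most $2L'(f(x_i)-\bar f_1)^2$, plus $2L'^2$ times its part of $\cE$. By the bounds just obtained, these contributions also total $O(L'^2\cE)$. Degrees are bounded, so $G$ and $G'$ have gap $\Omega(1/\log^2n')$.

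For small $\gamma$ we may therefore take $n'=e^{\Theta(1/\sqrt\gamma)}$ and stay in the class. Lemma \ref{lem:two} with $\theta=1/n'$ completes the proof.
\end{proof}

\section{Discussion}

We have shown that the SIR threshold of a well-connected network can be learned from a polynomially small fraction of its nodes, without a generative model and for any infectious period of finite mean. The reason is that an outbreak reaching $n^{1-\eta}$ people infects essentially everyone who could be infected by that many. The saving $n^{\Theta(\sqrt\gamma)}$ is the best possible. A sample size independent of $n$ suffices for approximation factors above $\kappa$, and it does not suffice below $\kappa$.

One part of the guarantee needs no assumption on the network. By \eqref{eq:onesided}, the curve $\hat\chi+\delta+2k/n$ is an upper confidence bound for the attack rate on every connected graph and for every $k$. A small survey can therefore certify that a pathogen is below the threshold. The conditions \eqref{eq:class} are needed only for the opposite conclusion.

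Several questions remain. We have not matched the constants $c$ and $C$, and we do not treat the boundary case $K=\kappa$. We do not know how far the two degree conditions in \eqref{eq:class} can be relaxed. Time-varying networks, which \citet{DS20} also raise, are a natural next setting.

\subsection{Scope of the results}

The results are asymptotic and worst-case, and we report no experiments. The networks in Section 4 are artificial and their degree bound is large, so much smaller samples may be adequate in practice. We also assume that interviews report contacts correctly and that the law of the infectious period is known.

\end{document}
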